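# Logarithmic Layer Widths of Deep Discrete Encoder Copulas for Data with Gaussian Latent Traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Discrete Encoder (DDE) copulas explain multivariate dependence through layers of binary latent variables whose widths are learned from ranks. We ask what these widths measure when the data follow a Gaussian factor copula. Under a lower bound on the residual variances, we show that a single latent layer needs exactly order $\log(1/\varepsilon)$ units to reach accuracy $\varepsilon$. With two layers, order $\sqrt{\log(1/\varepsilon)}$ units suffice, although the true model has no hierarchy. The single-layer construction rests on a result of independent interest: the least number of independent two-point variables whose sum has the first $m$ moments of the normal law is of exact order $m$. The lower bound uses only the copula, so it holds under arbitrary monotone transformations of the margins. For continuous margins, the single-layer width selected from $n$ observations grows like $\log n$, both for a goodness-of-fit rule and for a rank-likelihood posterior with a complexity prior.

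## 1 Introduction

Generative models with binary latent variables are attractive because each unit can be read as an attribute that a subject has or lacks. When the architecture is learned from data, the number of units and their arrangement in layers become scientific findings. In psychometrics, however, the traditional explanation of the same data is a small number of continuous traits. To interpret a learned architecture, one needs to know which architecture those traits would produce.

In this work, we study this question for the DDE copula of Feldman and Gu (2026). Their analysis of a personality survey finds nine binary factors and one higher-order factor, which they take as evidence of structure beyond the Big Five. We ask how many binary units a DDE copula needs if a Gaussian factor copula is exactly true.

We first show that order $m$ independent binary variables, with suitable weights and probabilities, are necessary and sufficient to match $m$ normal moments. We then determine the exact order of the single-layer width needed to approximate a Gaussian factor copula. Next, we show that a second layer reduces this width at least to its square root. Finally, we derive growth rates for widths estimated from ranks.

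The model builds on Bayesian Pyramids (Gu and Dunson, 2023) and Deep Discrete Encoders (Lee and Gu, 2026). The theory in these papers and in Feldman and Gu (2026) assumes a true binary network. The closest approximation results count mixture components. Wu and Verdú (2010) obtain exponentially accurate approximations of a Gaussian by Gauss quadrature. Ma et al. (2024) show that order $\log(1/\varepsilon)$ components are necessary and sufficient when locations and probabilities are unrestricted and the measurement scale is known. A layer of $K$ independent units has $2^K$ components, but only $2K$ parameters govern each coordinate. Counting components therefore gives only $K\gtrsim\log\log(1/\varepsilon)$, and it gives no upper bound for such a layer. Cai et al. (2021) show that the posterior number of mixture components diverges under misspecification. For the single-layer width we obtain the order of divergence.

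More broadly, our moment problem concerns weighted sums of independent variables. Kuperberg (2005) matches $2K$ moments of the uniform law with $K$ fair coins. Fair coins cannot match four normal moments, because their fourth cumulants are negative. Klartag and Sodin (2012) show that well-chosen weights improve the Berry–Esseen error to order $1/K$. By choosing the probabilities as well, we obtain an error after Gaussian smoothing that is exponentially small in $K$. Our existence proof uses a principle of Kane (2015) for designs along a path. Our lower bound reverses the implication from zero-free regions to normal approximation studied by Michelen and Sahasrabudhe (2019). Universal representation theorems for belief networks (Sutskever and Hinton, 2008; Smirnov, 2026) let the depth grow, whereas our networks have one or two latent layers.

Section 2 defines the models. Section 3 gives the approximation theory, and Section 4 treats estimated widths. Section 5 discusses limitations. All proofs are in the Supplementary Material.

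## 2 DDE Copulas and Gaussian Factor Copulas

A $D$-layer DDE has binary vectors $A^{(d)}\in\{0,1\}^{K^{(d)}}$, $d=1,\dots,D$. The coordinates of $A^{(D)}$ are independent Bernoulli variables with probabilities $p_k\in(0,1)$. Given $A^{(d)}$, the coordinates of $A^{(d-1)}$ are independent, with logits affine in $A^{(d)}$. The latent Gaussian layer is
$$Z_j=\beta_{j0}+\sum_{k=1}^{K^{(1)}}\beta_{jk}A^{(1)}_k+\sqrt{\gamma_j}\,e_j,\qquad j=1,\dots,J,$$
with independent standard normal errors $e_j$. Each observed $Y_j$ is an unknown nondecreasing function of $Z_j$. We use the canonical normalization $EZ_j=0$, $\operatorname{Var}Z_j=1$. We write $\mathsf C_\Theta$ for the copula of $Z$ under the parameter $\Theta$, and call $K(\Theta)=K^{(1)}$ the *width*.

The true model is a Gaussian factor copula (Murray et al., 2013). This is the copula $\mathsf C_R$ of
$$X=\Lambda\xi+\Psi^{1/2}e,\qquad \xi\sim N(0,I_r),\qquad \Psi=\operatorname{diag}(\psi_1,\dots,\psi_J),$$
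where $\psi_j>0$ and $R=\Lambda\Lambda^\top+\Psi$ is a correlation matrix. We assume $R\ne I$, and label the variables so that $\rho=R_{12}\neq0$.

**Assumption 1 (Noise floor and pyramid shape).** For a fixed $\gamma_0\in(0,\min_j\psi_j)$, the DDE satisfies $\gamma_j\ge\gamma_0$ for all $j$, and $K^{(d)}\le K^{(d-1)}/3$ for $d\geq2$.

Let $\mathcal T_D$ be the set of canonical $D$-layer parameters, of any width, that satisfy Assumption 1. The total number of units is at most $3K(\Theta)/2$. We place no bound on the weights. We also do not require pure children or $K(\Theta)\le J/3$; see Remark 1. Define
$$W_D(\varepsilon)=\min\{K(\Theta):\Theta\in\mathcal T_D,\ \|\mathsf C_\Theta-\mathsf C_R\|_\infty\le\varepsilon\}.$$

## 3 The Width Required by Gaussian Traits

### 3.1 Moment Matching with Independent Units

Let $\mathcal K(m)$ be the least $K$ for which there are independent $A_k\sim\text{Bernoulli}(p_k)$ and weights $\beta_k$ such that $\sum_{k\le K}\beta_k(A_k-p_k)$ has the first $m$ moments of $N(0,1)$.

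**Theorem 1 (Linear cost of normal moments).** *There are absolute constants $c,C>0$ such that $cm\le\mathcal K(m)\le Cm$ for all $m\geq 3$.*

The task is to make the cumulants of orders $3,\dots,m$ cancel. Each unit contributes its cumulants with coefficient exactly one, so Gauss quadrature and Carathéodory's theorem do not apply. The proof treats the task as an equal-weight quadrature problem for the complex zeros of the moment generating function.

### 3.2 Upper Bounds for One and Two Layers

Let $\Lambda_k$ be the $k$th column of $\Lambda$, and set
$$s_\Lambda=\max_k\Lambda_k^\top\Psi^{-1}\Lambda_k,\qquad r^*=r\{1+\lceil\log_2(1+s_\Lambda)\rceil\}.$$

**Theorem 2 (Approximation of Gaussian factors).** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1)$ there are $\Theta_1\in\mathcal T_1$ and $\Theta_2\in\mathcal T_2$, both with $\gamma_j=\psi_j$ and $d_{\rm TV}(Z,X)\le\varepsilon$, such that*
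$$K(\Theta_1)\le Cr^*\log(r^*/\varepsilon),\qquad K(\Theta_2)\le Cr^*\sqrt{\log(r^*/\varepsilon)}.$$

**Interpretation.** Applying the same monotone maps to $X$ and $Z$ cannot increase total variation. Fix the true model and take $\varepsilon=n^{-2}$. Then $n$ observations with arbitrary margins are within total variation $1/n$ of a sample from a two-layer DDE copula of width $O(\sqrt{\log n})$. Equivalently, telling Gaussian traits apart from all two-layer networks of width $K$ requires a sample size of order at least $e^{cK^2}$.

**Remark 1 (Structural restrictions).** Since $s_\Lambda\le J/\gamma_0$, we have $r^*=O(r\log J)$. Both networks therefore satisfy $K\le J/3$ when $J$ is large relative to $r$ and $\log(1/\varepsilon)$. They generally lack the pure children assumed in the identifiability theorem of Feldman and Gu (2026). The estimation algorithm of that paper does not enforce pure children either.

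### 3.3 Lower Bounds from the Copula Alone

A DDE copula could be close to $\mathsf C_R$ while the margins of $Z$ are far from normal. A lower bound must show that this freedom does not save units.

**Theorem 3 (Necessary width).** *There are $c,\varepsilon_0>0$, depending only on $\rho$ and $\gamma_0$, such that the following hold whenever $\Theta\in\mathcal T_D$ and $\|\mathsf C_\Theta-\mathsf C_R\|_\infty\le\varepsilon\le\varepsilon_0$.*

*(i) If $D=1$, then $K(\Theta)\ge c\log(1/\varepsilon)$.*

*(ii) For every $D$, $2^{K(\Theta)}\ge c\log(1/\varepsilon)$.*

Copulas are 1-Lipschitz in each argument, so $\|\mathsf C_\Theta-\mathsf C_R\|_\infty\le(J+1)d_{\rm TV}(Z,X)$. Theorems 2 and 3 thus give the following.

**Corollary 1 (Exact single-layer order and the gain from depth).** *For a fixed true model, as $\varepsilon\to0$,*
$$W_1(\varepsilon)\asymp\log(1/\varepsilon),\qquad \log_2\log(1/\varepsilon)-O(1)\le W_2(\varepsilon)=O\big(\sqrt{\log(1/\varepsilon)}\big).$$

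**Interpretation.** At high accuracy, the smallest two-layer network has a vanishing fraction of the units of the smallest one-layer network. This holds even for a single Gaussian trait. A hierarchy that saves units is therefore not, by itself, evidence of higher-order traits.

## 4 Widths Estimated from Ranks

Let $Y_1,\dots,Y_n$ now denote i.i.d. vectors with copula $\mathsf C_R$ and continuous margins, and let $\widehat{\mathsf C}_n$ be their empirical copula. The smallest width compatible with the ranks is
$$\widehat K_D=\min\{K(\Theta):\Theta\in\mathcal T_D,\ \|\mathsf C_\Theta-\widehat{\mathsf C}_n\|_\infty\le n^{-1/2}\log n\}.$$

We also consider the posterior $\Pi_n^R$ on $\mathcal T_1$ under the rank likelihood (Hoff, 2007). The prior gives width $K\ge1$ probability proportional to $e^{-a_nK}$, where $1\le a_n\le\log n$. Given $K$, we draw independent uniform $p_k$ and independent standard Laplace $\beta_{jk}/\sqrt{\gamma_j}$, and condition on Assumption 1.

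**Theorem 4 (Growth of estimated widths).** *There are $c,C>0$, depending on the true model and $\gamma_0$, such that the following hold.*

*(i) Almost surely, for all large $n$,*
$$c\log n\le\widehat K_1\le C\log n,\qquad \log_2\log n-C\le\widehat K_2\le C\sqrt{\log n}.$$

*(ii) In probability,*
$$\Pi_n^R\{c\log n\le K(\Theta)\le C(\log n)^2/a_n\}\to1.$$
*In particular, for $a_n=\log n$ the posterior width has exact order $\log n$.*

**Interpretation.** The number of true traits is fixed, yet the estimated width diverges. The divergence is slow enough that the estimates could look stable over a wide range of sample sizes.

## 5 Discussion

When the latent traits are Gaussian, the width of a DDE copula reflects the resolution of the sample as well as the number of traits. One layer needs order $\log n$ units, and two layers need at most order $\sqrt{\log n}$.

Several questions remain. We have not determined the exact order of $W_2$. The constant in Theorem 1 comes partly from a compactness argument, so our results give no numerical prediction for a particular survey. For ordinal data, such as five-point personality items, the indistinguishability following Theorem 2 applies but Theorem 4 does not. Finally, our prior acts on the width directly. It would be useful to extend Theorem 4(ii) to the cumulative shrinkage priors of Feldman and Gu (2026).

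# Supplementary Material

## A Proofs of Theoretical Results

The constants $c,C>0$ may change from line to line. Auxiliary notation is local to each subsection. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\operatorname{var}(h)$ for the total variation of a function $h$ along a curve.

### A.1 Proof of Theorem 1

We prove the upper bound here, and the lower bound at the end of Section A.3. We may assume that $m$ is large. The proof uses four lemmas. The first reduces the problem to a variation bound, and the other three establish that bound.

To $z=x+iy$ with $y>0$ associate the variable $\beta A$, where $\beta=\pi/y$ and $A$ is Bernoulli with logit $-\beta x$. Its moment generating function is proportional to $1+e^{\beta(t-x)}$, whose zeros are $z^{[l]}=x+ily$ for odd $l\in\mathbb Z$. The second derivative of its logarithm is $-\sum_{l\text{ odd}}(t-z^{[l]})^{-2}$. For $j\ge2$, its $j$th cumulant is therefore
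$$-2(j-1)!\,V_j(z),\qquad V_j(z)=\sum_{l=1,3,5,\dots}\operatorname{Re}\,(z^{[l]})^{-j}.$$

Let $V=(V_3,\dots,V_m)$. It suffices to find $1\le K\le Cm$ points in the upper half-plane with $\sum_kV(z_k)=0$, and then to standardize the corresponding sum.

The first lemma is a version of Proposition 20 in the arXiv version of Kane (2015). We include a short proof.

**Lemma S.1 (Equal-weight averaging along a path).** *Let $v:[0,1]\to\mathbb R^q$ be continuous, with $\operatorname{var}(a\cdot v)<K\max(a\cdot v)$ for every $a\ne0$. Then $\sum_{k=1}^Kv(t_k)=0$ for some $t_1,\dots,t_K$.*

*Proof.* Let $\mu_a$ be the probability measure on $[0,1]$ with density proportional to $e^{a\cdot v}$. Its $k/K$-quantile $t_k(a)$ is continuous in $a$. Comparing $a\cdot v(t_k)$ with the $\mu_a$-average of $a\cdot v$ on $[t_{k-1},t_k]$ gives
$$a\cdot\sum_kv(t_k(a))\ge K\int a\cdot v\,d\mu_a-\operatorname{var}(a\cdot v).$$
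By nonnegativity of relative entropy and uniform continuity of $v$,
$$\int a\cdot v\,d\mu_a\ge\log\int_0^1e^{a\cdot v}\,dt=\max(a\cdot v)-o(|a|)\qquad\text{as }|a|\to\infty.$$
The function $K\max(a\cdot v)-\operatorname{var}(a\cdot v)$ is continuous, homogeneous and positive for $a\ne0$, so it is at least $c|a|$. Thus the continuous field $a\mapsto\sum_kv(t_k(a))$ points outward on a large sphere. It has a zero by Brouwer's theorem. ∎

For $a\in\mathbb R^{m-2}$ put
$$\lambda(z)=\sum_{j=3}^ma_jz^{-j},\qquad u=\operatorname{Re}\lambda,\qquad h(z)=a\cdot V(z)=\sum_{l=1,3,5,\dots}u(z^{[l]}).$$
We also use the coordinate $s=\sigma+i\theta$ defined by
$$z=\tanh(s/2)=\frac{\sinh\sigma+i\sin\theta}{\cosh\sigma+\cos\theta}.$$

For $0<\alpha\le1/4$, the strip $|\theta|<\alpha$ maps onto a thin lens with tips $\pm1$. Its upper boundary $\Gamma$, without the tips, is a circular arc $y=g(x)$. We set $g=0$ outside $(-1,1)$. Then $g$ is $1/3$-Lipschitz, $g(0)=\tan(\alpha/2)$, and $g(x)\ge g(0)(1-|x|)$.

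Let $\mathcal P$ be the union of $\Gamma$, the segment from $ig(0)$ to $4i$, and the sets
$$\{z:y=2^{-k},\ y\ge g(x)\},\qquad k=-2,-1,0,\dots.$$
This is an infinite tree in the upper half-plane. Let $E=\{z:y>0,\ y\ge3g(x)\}$. The set $E$ contains all $z$ with $y>0$ and $|z|\ge1$. It also contains $z^{[l]}$ whenever $z\in\mathcal P$ and $l\ge3$.

**Lemma S.2 (Bounds away from the lens).** *There are an absolute constant $C$ and an absolute integer $\nu\ge1$, both independent of $\alpha$ and $m$, such that $h\le1$ on $\mathcal P$ implies*
$$u(z)\le Cy^{-\nu}\qquad(0<y\le4,\ y\geq g(x)),\tag{S.1}$$
$$|\lambda(z)|\le\frac{C(1+y^{-\nu})}{(1+|z|)^3},\qquad|\lambda'(z)|\le\frac{C(1+y^{-\nu-1})}{(1+|z|)^4}\qquad(z\in E).\tag{S.2}$$

*Proof.* We first prove the bounds with the extra factor $N=1+\sup_{y\ge3}|z^3\lambda(z)|$. Put
$$M(t)=\sup\{|u(z)|:z\in E,\ y\ge t\},\qquad U_k=1+\sum_{l=3}^\infty M(l2^{-k})\quad(k\ge0).$$
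Then $U_0\le N$. The boundary of $\Omega_k=\{y>\max(g(x),2^{-k})\}$ lies in $\mathcal P$, and on it
$$u(z)=h(z)-\sum_{l=3,5,\dots}u(z^{[l]})\le U_k.$$
Since $u$ vanishes at infinity, the maximum principle gives $u\le U_k$ on $\Omega_k$.

Let $z\in E$ with $3\cdot2^{-k-1}\le y\le3\cdot2^{-k}$, and let $z^*$ be the point above $z$ at height $3\cdot2^{-k}$. The segment $[z,z^*]$ is at distance at least $2^{-k-2}$ from $\partial\Omega_k$. Harnack's inequality gives, with an absolute constant $H\geq1$,
$$0\le U_k-u(z)\le H\{U_k-u(z^*)\}\le2HU_k.$$
Hence $M(3\cdot2^{-k-1})\le2HU_k$. In $U_{k+1}$, use this for $l=3,4,5$ and group the later terms in pairs. This gives $U_{k+1}\le(6H+2)U_k$.

Choose $\nu$ with $2^\nu\ge6H+2$. Then (S.1) holds with constant $CN$, and $|u|\le CNy^{-\nu}$ on $E\cap\{y\le4\}$.

For $z\in E$ with $y\le3$, the disc of radius $y/3$ about $z$ lies in the region of (S.1). The gradient bound for positive harmonic functions gives $|\lambda'(z)|\le CNy^{-\nu-1}$. Integrating down from height $3$ gives $|\lambda(z)|\le CNy^{-\nu}$.

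On the circle $|z|=2$ we have $|1-4z^{-2}|=|y|$. The function $z^3\lambda(z)(1-4z^{-2})^\nu$ is thus bounded by $CN$ on the circle, and it is holomorphic outside it, including at infinity. Therefore
$$|z^3\lambda(z)|\le CN\qquad(|z|\ge5/2).$$
With Cauchy's estimate, this proves (S.2) with constant $CN$.

It remains to bound $N$. Suppose $N_n\to\infty$ along a sequence of admissible functions $\lambda_n$, with any values of $m$ and $\alpha$. By Montel's theorem, a subsequence of $z^3\lambda_n/N_n$ converges uniformly on $|z|\ge3$ to a function $z^3\lambda_\infty$ with $\sup_{y\ge3}|z^3\lambda_\infty|=1$. Define
$$\chi(z)=\sum_{l=1,3,5,\dots}\lambda_\infty(z+4il).$$
This function is holomorphic on the closed upper half-plane and vanishes at infinity.

Because $\mathcal P$ contains the line $y=4$, we have $\operatorname{Re}\chi\le0$ on $\mathbb R$. The series converges in $L^1(\mathbb R)$, and each term integrates to zero by Cauchy's theorem. Thus $\operatorname{Re}\chi=0$ on $\mathbb R$, and so $\chi\equiv0$. But then $\lambda_\infty(z+4i)=\chi(z)-\chi(z+8i)\equiv0$, a contradiction. ∎

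Now put $\kappa=\nu+3$. Fix $\alpha\le1/(2\kappa)$ such that $\tan(\alpha/2)$ is not a power of two. All constants below are absolute. Define
$$\ell(s)=\lambda(\tanh(s/2)),\qquad b(s)=\tanh\frac{\pi s}{4\alpha},\qquad\eta(\sigma)=\frac\alpha2\min\{1,e^{\kappa|\sigma|}/m\}.$$

**Lemma S.3 (Bounds near the lens).** *If $h\le1$ on $\mathcal P$, then*
$$|\ell'(s)|\le Ce^{\nu|\sigma|}\{\eta(\sigma)+\theta-\alpha\}^{-2}\qquad(\alpha\le\theta\le\pi/2),\tag{S.3}$$
$$|\ell'(s)|\le Ce^{\nu|\sigma|}\eta(\sigma)^{-2}|b(s)|^{-m-1}\qquad(|\theta|\le\alpha),\tag{S.4}$$
$$\int_{\mathbb R}|\ell'(\sigma+i\alpha)|\,\frac{m}{m+e^{\kappa|\sigma|}}\,d\sigma\le Cm.\tag{S.5}$$

*Proof.* For $\alpha\le\theta\le3\pi/4$ we have $y\asymp e^{-|\sigma|}$ and $y<4$. The line $\theta=\pi/2$ maps into $E$.

Fix $\sigma_0$. By Lemma S.2, the function $v=Ce^{\nu|\sigma_0|}-\operatorname{Re}\ell$ is positive and harmonic on the rectangle $|\sigma-\sigma_0|<3$, $\alpha<\theta<3\pi/4$. Its value at $\sigma_0+i\pi/2$ is $O(e^{\nu|\sigma_0|})$. For $|\sigma-\sigma_0|\le1$ and $\alpha<\theta\le\pi/2$, the gradient bound and Harnack's inequality give
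$$|\ell'(s)|\le\frac{Cv(s)}{\theta-\alpha}\le\frac{Ce^{\nu|\sigma_0|}}{(\theta-\alpha)^2}.\tag{S.6}$$

Moreover, for $0<t\le\alpha/2$,
$$\int_{|\sigma-\sigma_0|\le1}v(\sigma+i(\alpha+t))\,d\sigma\le Ce^{\nu|\sigma_0|}.$$
Indeed, this segment is the middle of the bottom side of the rectangle $|\sigma-\sigma_0|<2$, $\alpha+t<\theta<2\pi/3$. The harmonic measure of that rectangle from $\sigma_0+i\pi/2$ has density bounded below on the segment.

Let $\mathcal D=\{|\theta|<\alpha+\eta(\sigma)\}$. The function $\eta$ is $1/4$-Lipschitz and changes by a bounded factor on unit intervals. The last two displays, Harnack's inequality and conjugate symmetry therefore give
$$\int_{\partial\mathcal D\cap\{|\sigma-\sigma_0|\le1\}}|\ell'|\,|ds|\le Ce^{\nu|\sigma_0|}/\eta(\sigma_0).\tag{S.7}$$

The only pole of $\ell'$ in $\overline{\mathcal D}$ is at $0$, and its order is at most $m+1$. So $\ell'b^{m+1}$ is holomorphic on $\overline{\mathcal D}$. It tends to zero as $|\sigma|\to\infty$, since $\lambda$ is analytic at $\pm1$. From
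$$|b(s)|^2=\frac{\cosh(\pi\sigma/2\alpha)-\cos(\pi\theta/2\alpha)}{\cosh(\pi\sigma/2\alpha)+\cos(\pi\theta/2\alpha)}\tag{S.8}$$
and $\pi/(2\alpha)\ge\kappa$, we get $1\le|b|\le1+C/m$ for $\alpha\le|\theta|\le\alpha+\eta(\sigma)$.

Put $w(s)=m/(m+\cosh\kappa s)$. Since $|\kappa\theta|\le3/4$ on $\overline{\mathcal D}$, this function is holomorphic there, and
$$|1-w|\asymp\eta(\sigma),\qquad|w|\asymp\frac m{m+e^{\kappa|\sigma|}}\asymp\eta(\sigma)\,me^{-\kappa|\sigma|}.$$
By (S.6), the function $\ell'b^{m+1}(1-w)^2(\cosh s)^{-\nu}$ is bounded by $C$ on $\partial\mathcal D$, and hence on $\mathcal D$. This proves (S.4) and, together with (S.6), also (S.3).

Finally, let $f=\ell'b^{m+1}w$. Summing (S.7) over integers $\sigma_0$ gives
$$\int_{\partial\mathcal D}|f|\,|ds|\le Cm\sum_{\sigma_0\in\mathbb Z}e^{-3|\sigma_0|}\le Cm.$$
For $s=\sigma+i\alpha$, the point $s^*=s+2i\eta(\sigma)$ lies outside $\overline{\mathcal D}$. Cauchy's formula with kernel $(\zeta-s)^{-1}-(\zeta-s^*)^{-1}$ gives
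$$|f(s)|\le C\int_{\partial\mathcal D}\frac{\eta(\sigma)}{\eta(\sigma)^2+(\sigma-\operatorname{Re}\zeta)^2}\,|f(\zeta)|\,|d\zeta|.$$
The kernel has bounded integral in $\sigma$. To see this, use $\eta(\sigma)\asymp\eta(\operatorname{Re}\zeta)$ when $|\sigma-\operatorname{Re}\zeta|\le1$, and $\eta\le1$ elsewhere. Integrating in $\sigma$ proves (S.5). ∎

**Lemma S.4 (Linear variation bound).** *For every $a$, the function $h$ is bounded on $\mathcal P$. If $h\le1$ on $\mathcal P$, then $\operatorname{var}_{\mathcal P}(h)\le Cm$.*

*Proof.* Let $d=m^{-1/\kappa}$ and $y_0=g(1-d/2)\asymp d$. We assume $h\le1$ on $\mathcal P$ until the last paragraph, and split $\mathcal P$ at height $y_0$.

*The part with $y\ge y_0$.* By (S.2),
$$|\nabla(h-u)(z)|\le\sum_{l\ge3}l\,|\lambda'(z^{[l]})|\le Cy^{-\nu-3}(1+|x|)^{-2}.$$
Summing over the dyadic heights, the variation of $h-u$ on this part is at most $Cd^{-\nu-3}=Cm$. We bound the variation of $u$ piece by piece.

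- Outside the unit disc, (S.2) gives a total of at most $Cd^{-\nu-1}\le Cm$.
- On $\Gamma$ we have $e^{\kappa|\sigma|}\le Cm$, so (S.5) gives $Cm$.
- On the vertical segment inside the unit disc, (S.3) gives $C/\eta(0)\le Cm$.
- The finitely many lines above the lens have positive distance from it. Their parts inside the unit disc contribute $O(1)$ by (S.3).
- Inside the unit disc, a half-line of height $y<g(0)$ is the curve $\cosh\sigma=y^{-1}\sin\theta-\cos\theta$, $\alpha\le\theta\le\pi/2$. Since $g(0)$ is not a power of two, the right side is at least $1+c$. So $e^{|\sigma|}\asymp1/y$, $|d\sigma/d\theta|\le C$ and $\eta\asymp y^{-\kappa}/m$ on this curve. By (S.3) its contribution is at most $Cmy^{\kappa-\nu}=Cmy^3$. These contributions sum to at most $Cm$.

*The part with $y<y_0$.* Here $|x|\ge1-d/2$, and by symmetry we take $x>0$. We claim that
$$|\lambda(\zeta)|\le Cd^{-\nu}(1+|\zeta|)^{-3}\qquad(\operatorname{Re}\zeta=1-d).$$
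For $|\operatorname{Im}\zeta|\ge d$ this follows from (S.2). On the remaining segment, $|\theta|\le\pi/2$ and $e^\sigma\asymp1/d$. Hence $\eta\asymp1$ there, and $|b|^{m+1}\ge c$ for $|\theta|\le\alpha$ by (S.8). Thus (S.3) and (S.4) give $|\ell'|\le Cd^{-\nu}$. The segment has bounded length in the coordinate $s$, which proves the claim.

Close the contour to the right, with horizontal sides at even multiples of $y$. The residue theorem gives
$$2h(z)=\sum_{l\text{ odd}}\lambda(z^{[l]})=-\frac1{2\pi i}\int_{1-d-i\infty}^{1-d+i\infty}\frac{(\pi/y)\,\lambda(\zeta)}{1+e^{\pi(x-\zeta)/y}}\,d\zeta.\tag{S.9}$$
Since $\operatorname{Re}(x-\zeta)\ge d/2\ge3y$, differentiation yields
$$|\nabla h(z)|\le Cd^{-\nu}y^{-3}(1+x)\,e^{-\pi(x-1+d)/y}.$$
The remaining part of $\Gamma$ has length $O(d)$ and contributes at most $Cd^{-\nu-2}$. A half-line of height $y$ contributes at most $Cd^{-\nu}y^{-2}e^{-\pi d/(2y)}$. The sum over dyadic $y$ is at most $Cd^{-\nu-2}\le Cm$.

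Formula (S.9) holds for every $a$, and shows that $h$ is bounded on $\mathcal P\cap\{y<y_0\}$. On the rest of $\mathcal P$, boundedness follows from the defining series. ∎

*Proof of the upper bound in Theorem 1.* For $a\ne0$ we have $\sup_{\mathcal P}h>0$. Otherwise every positive multiple of $\lambda$ would satisfy (S.2). By scaling, Lemma S.4 gives $\operatorname{var}_{\mathcal P}(h)\le Cm\sup_{\mathcal P}h<\infty$. In particular, $a\mapsto\operatorname{var}_{\mathcal P}(h)$ is a finite seminorm, and hence continuous.

For every unit vector $a$ there is thus a point $z\in\mathcal P$ with $\operatorname{var}_{\mathcal P}(h)<2Cm\,h(z)$. By compactness of the sphere, finitely many points serve all $a$. Take a finite subtree containing them, and a path that traverses each of its edges twice. Lemma S.1 applies to $V$ along this path with $K=\lceil4Cm\rceil$. ∎

### A.2 Proof of Theorem 2

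We first construct a substitute for one normal variable, and then replace the factors one scale at a time. Let $G$ and $G'$ be standard normal and independent of everything else.

**Lemma S.5 (Binary substitutes for a normal variable).** *For every $m\ge3$ and $D\in\{1,2\}$, there is a $D$-layer network and an affine function $S$ of its first layer such that $ES=0$, $ES^2=1$ and*
$$d_{\rm TV}(S+G',\,G+G')\le Ce^{-cm}.$$
*For $D=1$ the width is at most $Cm$. For $D=2$ it is at most $C\sqrt m$, and $K^{(2)}\le K^{(1)}/3$.*

*Proof.* It suffices to find a standardized $S$ with
$$|Ee^{i\omega S}-e^{-\omega^2/2}|\le Ce^{-cm}\qquad(\omega^2\le m/3).\tag{S.10}$$
Indeed, by Plancherel's theorem the densities of $S+G'$ and $G+G'$ then have $L^2$ distance $\delta\le Ce^{-cm}$. Both laws have second moment $2$, so their $L^1$ distance is at most $\sqrt{2t}\,\delta+4/t^2$ for every $t>0$. Take $t=\delta^{-2/5}$.

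*One layer.* Match $2m$ moments, using the upper bound in Theorem 1. By Taylor's theorem, the left side of (S.10) is at most $2(\omega^2/2)^m/m!\le2^{1-m}$.

*Two layers.* Let $N=\lceil\sqrt m\rceil$, and let $\Xi$ have mass proportional to $e^{-x^2/2}$ on $N^{-1}\mathbb Z$. By Poisson summation,
$$Ee^{i\omega\Xi}=\frac{\sum_{k\in\mathbb Z}e^{-(\omega+2\pi Nk)^2/2}}{\sum_{k\in\mathbb Z}e^{-(2\pi Nk)^2/2}}.$$
So $\Xi$ satisfies (S.10), has mean zero, and has variance $1+O(e^{-m})$.

Write $\Xi=I/N+M'$ with $I\in\{0,\dots,N-1\}$ and $M'\in\mathbb Z$. Given $I=k$, the mass of $M'$ at $j$ is proportional to $e^{-j^2/2-tj}$ with $t=k/N$. This family is stochastically decreasing in $t$. If $M$ has the law at $t=0$, then $M-1$ has the law at $t=1$. Coupling by quantiles, with a uniform variable independent of $I$, gives
$$\Xi=I/N+M-\Delta,\qquad I\text{ and }M\text{ independent},\quad\Delta\in\{0,1\}.$$
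Let $q_{kj}=P(\Delta=1\mid I=k,M=j)$. We condition on $|M|\le N$. This changes the characteristic function and the first two moments by $O(e^{-m/3})$.

The top layer contains independent bits $H_0,\dots,H_{N-1}$ with probabilities $P(I=k\mid I\ge k)$. We realize $I$ as the first index $k$ with $H_k=1$. A second group of $2N+1$ bits realizes $M$ in the same way. Each event $\{I=k\}$ or $\{M=j\}$ prescribes the values of some top bits, and the number of violated prescriptions is an affine function of the top layer. The indicator of each event is therefore a limit of logistic units. Place these indicators in the first layer, with weights $k/N$ and $j$ respectively.

For each $j$, add a correction unit with weight $-1$. Its logit is $\sum_kw_{kj}H_k$ minus a large multiple of the number of violated prescriptions for $\{M=j\}$. In the limit, it is inactive unless $M=j$. Given $I=k$ and $M=j$, it is active with probability
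$$E\,\operatorname{logistic}\Big(w_{kj}+\sum_{l>k}w_{lj}H_l\Big).$$
Once the weights with $l>k$ are fixed, this expression maps $w_{kj}\in\mathbb R$ onto $(0,1)$. Choosing the weights in the order $k=N-1,\dots,0$, we can approximate all $q_{kj}$ arbitrarily well.

Networks with finite parameters and top probabilities in $(0,1)$ thus approximate the truncated $\Xi$ arbitrarily well. The layers have $3N+1$ and $5N+2$ units. Pad the first layer to $9N+3$ units, using arbitrarily small weights. Standardizing the output preserves (S.10). ∎

*Proof of Theorem 2.* Let $L=r^*/r$. Put $v_l=2^{-l}$ for $l<L$ and $v_L=2^{1-L}$. Write $\xi_k=\sum_{l=1}^L\sqrt{v_l}\,G_{kl}$ with independent standard normal $G_{kl}$. For each $k$, replace $G_{k1},\dots,G_{kL}$ in this order by independent copies of $S$.

When $G_{kl}$ is replaced, the rest of the vector has an independent summand distributed as $\Lambda_k\sqrt{v_l}\,G'$. For $l<L$ this holds because $\sum_{l'>l}v_{l'}=v_l$. For $l=L$ it holds because $v_Ls_\Lambda\le1$, so that $\Psi-v_L\Lambda_k\Lambda_k^\top$ is positive semidefinite.

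By Lemma S.5, each of the $r^*$ replacements costs at most $Ce^{-cm}$ in total variation. Take $m$ to be a large multiple of $\log(r^*/\varepsilon)$ and place the $r^*$ networks side by side. Means and variances are preserved, so the resulting parameter is canonical with $\gamma_j=\psi_j$. ∎

### A.3 Proof of Theorem 3

For part (i), we first show that the copula forces the density of $Z_1$ to be nearly the exponential of an analytic function on a large disc. A saddle-point estimate then shows that every unit must be weak.

Constants in this subsection depend only on $\rho$ and $\gamma_0$, and $L=\sqrt{\log(1/\varepsilon)}$ is large. Let $F$ and $f$ be the distribution function and density of $Z_1$. Put $T=\Phi^{-1}\circ F$, and define $T_2$ from $Z_2$ in the same way. We use three standard facts.

(a) The distribution function of any law convolved with $N(0,\gamma_1)$ is entire and bounded by $Ce^{C(\operatorname{Im}z)^2}$. This follows from $|\Phi(x+iy)|\le1+|y|e^{y^2/2}$.

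(b) Concavity of $\phi\circ\Phi^{-1}$ and Jensen's inequality give $0<T'\le\gamma_0^{-1/2}$. Chebyshev's inequality gives $T(-2)<-1/2$ and $T(2)>1/2$. Hence $|T(x)|\le C(1+|x|)$.

(c) Suppose a holomorphic function is bounded by $B$ on a disc centered at zero, and by $\delta\le B$ on its real diameter. By the two-constants theorem, it is bounded by $\delta^{1/3}B^{2/3}$ on the concentric disc of half the radius.

**Lemma S.6 (The latent margin is nearly Gaussian on a large disc).** *There are $t\asymp L$, $q\in[1/16,1/\gamma_0]$ and a function $Q$ holomorphic on $|z|\le4t$ such that $|Q(0)|+|Q'(0)|\le C$ and, on this disc,*
$$|Q''-q|\le q/10,\qquad|f-e^{-Q}|\le e^{-qt^2}.$$

*Proof.* Put $\varsigma=\sqrt{1-\rho^2}$ and $L_0=|\rho|L/2$. For $|a|\le L_0$, let $H_a$ be the distribution function of $Z_1$ given
$$a/\rho<T_2(Z_2)\le a/\rho+e^{-L^2/2}.$$
This event has probability at least $ce^{-5L^2/8}$. The error $e_1$ is independent of $(A^{(1)},Z_2)$, so fact (a) applies to $H_a$. Comparison with the Gaussian copula gives
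$$\sup_{x\in\mathbb R}\Big|H_a(x)-\Phi\Big(\frac{T(x)-a}{\varsigma}\Big)\Big|\le Ce^{-3L^2/8}.$$

For real $s$, define the entire function
$$u_s(z)=e^{s^2\varsigma^2/2}\Big\{e^{-isL_0}+is\int_{-L_0}^{L_0}e^{isa}H_a(z)\,da\Big\}.$$
If $H_a(x)$ is replaced by its Gaussian approximation, the braces become $Ee^{isV}$, where $V$ is $T(x)+\varsigma G$ clipped to $[-L_0,L_0]$. When $|T(x)|\le L_0/2$, clipping has probability at most $2e^{-L_0^2/8}$.

Let $r=\delta_1L$ with $\delta_1$ small. By (a) and (b), for $|s|\le r$ and large $L$,
$$|u_s(x)-e^{isT(x)}|\le e^{-c_1L^2}\quad(-8r\le x\le8r),\qquad|u_s(z)|\le e^{Cr^2}\quad(|z|\le8r).$$
Here and in the next two paragraphs, $c_1$ and $C$ do not depend on $\delta_1$. We may therefore choose $\delta_1$ so small that each use of (c) yields the bound $e^{-r^2}$.

By (c), the functions $u_1u_{-1}-1$ and $u_{j+1}-u_ju_1$, for integers $1\le j\le r-1$, are bounded by $e^{-r^2}$ on $|z|\le4r$. So $u_1$ has no zero on this disc. At a point where $|u_1|\ge4$, induction gives $|u_j|\ge(|u_1|/2)^j$. Taking $j=\lfloor r\rfloor$ shows that $|u_1|\le e^{Cr}$ on the whole disc.

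Write $u_1=e^{i\tau}$, choosing the branch with $|\tau-T|\le2e^{-c_1L^2}$ on $[-4r,4r]$. The Borel–Carathéodory inequality gives $|\tau|\le Cr$ on $|z|\le3r$. Hence $|\tau^{(j)}|\le Cr^{1-j}$ on $|z|\le2r$ for $j=1,2,3$. Apply (c) to $F-\Phi(\tau)$ on $|z|\le3r$, and then Cauchy's estimate. This gives
$$|f-\phi(\tau)\tau'|\le e^{-r^2}\qquad(|z|\le r).$$

Let $\sqrt q=\{T(2)-T(-2)\}/4$ and $t=\delta_2r$, with $\delta_2$ small enough that $4t\le r$ and $qt^2\le r^2$. On $|z|\le4t$ we have $\tau'=\sqrt q+O(\delta_2+1/r)$ and $|\tau|\le C(1+t)$. We can thus write $\phi(\tau)\tau'=e^{-Q}$, with $Q(0)$ and $Q'(0)$ bounded and
$$Q''=\tau'^2+\tau\tau''-(\tau''/\tau')'=q+O(\delta_2+1/r).$$
A sufficiently small $\delta_2$ completes the proof. ∎

**Lemma S.7 (Every unit is weak).** *Let $D=1$, and relabel the units so that $p_k\le1/2$. Then each unit satisfies $p_k\le2/t^2$ or $\beta_{1k}^2p_k(1-p_k)\le C/t^2$.*

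*Proof.* Let $I(\zeta)=\int_{-2t}^{2t}e^{\zeta x}f(x)\,dx$. We first show that
$$|I(\zeta)|\ge e^{-qt^2/500}\qquad(|\zeta|\le qt/100).\tag{S.11}$$

By Lemma S.6,
$$|Q(z)-qz^2/2|\le q|z|^2/20+C(1+|z|).\tag{S.12}$$
The map $z\mapsto z-\{Q'(z)-\zeta\}/q$ is a contraction of the disc $|z|\le t/50$ into itself. Its fixed point $z_0$ satisfies $Q'(z_0)=\zeta$. By (S.12), $|\zeta z_0-Q(z_0)|\le qt^2/1000$.

In $I(\zeta)$, replace $f$ by $e^{-Q}$ and move the contour to the horizontal line through $z_0$. The replacement and the two vertical sides contribute at most $e^{-qt^2/2}$. At $z_0+v$, with $v$ real, the integrand is
$$e^{\zeta z_0-Q(z_0)}\,e^{-qv^2\{1+\vartheta(v)\}/2},\qquad|\vartheta(v)|\le1/10.$$
The integral of the second factor differs from $\sqrt{2\pi/q}$ by at most $(0.9^{-1/2}-1)\sqrt{2\pi/q}+o(1)$. This proves (S.11).

Fix a unit with probability $p$ and weight $\beta=\beta_{1k}\ne0$. If $|\beta|>t$, then $\beta^2p(1-p)\le\operatorname{Var}Z_1=1$ gives $p\le2/t^2$.

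Suppose instead that $|\beta|\le t$. By independence, $f(x)=(1-p)f_0(x)+pf_0(x-\beta)$ for a density $f_0\le2f$. Put $o=\log\{(1-p)/p\}$ and $\zeta=(o+i\pi)/\beta$, so that $pe^{\zeta\beta}=-(1-p)$. Then
$$I(\zeta)=(1-p)\Big(\int_{-2t}^{2t}-\int_{-2t-\beta}^{2t-\beta}\Big)e^{\zeta x}f_0(x)\,dx.$$
Only points with $t\le|x|\le3t$ survive the cancellation. There $f\le e^{-qt^2/3}$, by Lemma S.6 and (S.12).

If $|\zeta|\le qt/100$, we would get $|I(\zeta)|\le4te^{3qt^2/100-qt^2/3}$, contradicting (S.11). Hence $|\zeta|>qt/100$, and
$$\beta^2p(1-p)\le\frac{(o^2+\pi^2)e^{-o}}{|\zeta|^2}\le\frac C{t^2}.\qquad∎$$

*Proof of Theorem 3(i).* Let $K=K(\Theta)$. By Lemma S.7,
$$Z_1=\mu+M'+M''+\sqrt{\gamma_1}\,e_1,$$
where $\mu$ is constant, $M'$ and $M''$ are functions of $A^{(1)}$, $P(M'\ne0)\le2K/t^2$, and $E(M'')^2\le CK/t^2$. Deleting $M'+M''$ makes $Z_1$ independent of $Z_2$. It changes their joint law by at most $2K/t^2+C\sqrt K/t$ in total variation.

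On the other hand, the indicators that $Z_1$ and $Z_2$ lie below their medians have covariance within $\varepsilon$ of $\arcsin(\rho)/(2\pi)\ne0$. Therefore $K\ge ct^2\ge c\log(1/\varepsilon)$. ∎

*Proof of Theorem 3(ii).* We adapt the low-rank argument of Ma et al. (2024) to the copula scale. Let $N=2^{K(\Theta)}$, and let $h_j$ be the orthonormal Hermite polynomials. By conditional independence given $A^{(1)}$, the matrix
$$\big[\operatorname{Cov}\{h_j(T(Z_1)),\,h_k(T_2(Z_2))\}\big]_{1\le j,k\le N}$$
has rank at most $N-1$. Its Gaussian counterpart is $\operatorname{diag}(\rho,\dots,\rho^N)$.

By Hoeffding's covariance identity, corresponding entries differ by $\iint h_j'(x)h_k'(y)\Delta(x,y)\,dx\,dy$. Here $\Delta$ is the difference of two distribution functions with standard normal margins, and
$$|\Delta(x,y)|\le\min\{\varepsilon,\Phi(-|x|),\Phi(-|y|)\}\le\varepsilon^{1/3}e^{-(x^2+y^2)/6}.$$
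We have $h_j'=\sqrt j\,h_{j-1}$, and Cauchy's estimate for the generating function gives $|h_j(x)|\le e^{\sqrt j|x|+j/2}$. So the entries differ by at most $C^N\varepsilon^{1/3}$. Comparing smallest singular values yields $|\rho|^N\le NC^N\varepsilon^{1/3}$, which proves the claim. ∎

*Proof of the lower bound in Theorem 1.* Let $S$ be a sum of $K$ units that matches $m$ normal moments. Put $Z_j=\sqrt{1/3}\,S+\sqrt{2/3}\,e_j$ for $j=1,2$. Then $Z_1+Z_2$ is a multiple of $S+G'$, and $Z_1-Z_2$ is an independent normal variable. The one-layer estimate in the proof of Lemma S.5 shows that $Z$ is within $Ce^{-cm}$ in total variation of a Gaussian vector with correlation $1/3$. Theorem 3(i) with $\gamma_0=1/2$ gives $K\ge cm$ for large $m$. Small $m$ are covered by $K\ge1$. ∎

### A.4 Proof of Theorem 4

Kiefer (1961) shows that the empirical distribution function of $n$ i.i.d. vectors in $\mathbb R^J$ has uniform error above $t$ with probability at most $Ce^{-cnt^2}$, with constants depending only on $J$. Applying this to the joint law and its margins gives, for every copula $\mathsf C$,
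$$P_{\mathsf C}(\|\widehat{\mathsf C}_n-\mathsf C\|_\infty>t)\le Ce^{-cnt^2}.\tag{S.13}$$

*Proof of (i).* Let $\delta_n=n^{-1/2}\log n$. By (S.13) and the Borel–Cantelli lemma, $\|\widehat{\mathsf C}_n-\mathsf C_R\|_\infty\le\delta_n/2$ for all large $n$, almost surely. Then $W_D(3\delta_n/2)\le\widehat K_D\le W_D(\delta_n/2)$, and Corollary 1 applies. ∎

*Proof of (ii).* We use the prior-mass and testing scheme of Schwartz (1965). Let $P_0$ and $P_\Theta$ be the probability mass functions of the ranks under $\mathsf C_R$ and $\mathsf C_\Theta$. Ranks do not depend on location or scale, so we need not renormalize $Z$ after perturbing it.

By Theorem 2, take a one-layer network of width $O(\log n)$ with $\gamma_j=\psi_j$ and $d_{\rm TV}(Z,X)\le n^{-4}$. If $\min(p_k,1-p_k)\ge n^{-3}$, conditioning on all other terms gives $P(|Z_j|\ge|\beta_{jk}|/2)\ge n^{-3}$. Comparison with the normal tail then gives $|\beta_{jk}|\le C\sqrt{\log n}$. Replace each of the other units by its more likely value.

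Let $\mathcal V$ consist of the parameters of the resulting width whose probabilities and standardized weights are within $n^{-3}$ of these values. For large $n$ they satisfy Assumption 1, because $\psi_j>\gamma_0$. There are $O(\log n)$ coordinates, so
$$\Pi(\mathcal V)\ge e^{-C_0(\log n)^2}.$$
Uniformly on $\mathcal V$, we have $d_{\rm TV}(P_\Theta,P_0)=O(n^{-2}\log n)$. The same bound holds for the prior average of $P_\Theta$ over $\mathcal V$. Hence, with probability tending to one,
$$\int\frac{P_\Theta}{P_0}\,d\Pi\ge\tfrac12e^{-C_0(\log n)^2}.\tag{S.14}$$

The same integral over $\{K(\Theta)>k\}$ has $P_0$-expectation at most $\Pi\{K(\Theta)>k\}=e^{-a_nk}$. Take $k=\lceil2C_0(\log n)^2/a_n\rceil$. Markov's inequality and (S.14) give the upper bound on the width.

For small $c$, Theorem 3(i) shows that $K(\Theta)<c\log n$ implies $\|\mathsf C_\Theta-\mathsf C_R\|_\infty>n^{-1/4}$. Let $B_n$ be the rank event $\|\widehat{\mathsf C}_n-\mathsf C_R\|_\infty\le n^{-1/4}/2$. By (S.13), $P_0(B_n)\to1$ and
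$$E_0\Big[1_{B_n}\int_{K(\Theta)<c\log n}\frac{P_\Theta}{P_0}\,d\Pi\Big]\le\sup_{K(\Theta)<c\log n}P_\Theta(B_n)\le Ce^{-c\sqrt n}.$$
Markov's inequality and (S.14) give the lower bound. ∎
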